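\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cc}{\boxtimes}
\newcommand{\E}{\mathbb E}
\newcommand{\perfect}{\boldsymbol{\Delta}_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\dd}{\,\mathrm d}
\title{Finite-Window Turbo Detection on Symmetric Markov Noise:\\ The Sharp Asymptotic Gap to Capacity\\ under Random Interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kasai showed that spatially coupled $(\ell,3,3)$ MacKay--Neal (MN) codes decode on symmetric Markov noise whenever their rate is below the capacity $C$, provided the radius of the BCJR window may grow. We determine the cost of keeping the radius $W$ fixed. Let $p$ be the switching probability of the noise, and let $\tau_W$ be the tail, after $W$ terms, of the series $C=\sum_{k\geq1}(1-2p)^{2k}/(2k(2k-1)\ln2)$. For randomly interleaved turbo detection, in the density-evolution limit, the best rate $C_W$ over all outer codes satisfies $\tau_W/5\leq C-C_W\leq6\tau_W$ for all $0<p<1/2$ and $W\geq1$, and $C-C_W\sim\tau_W$ as $W\to\infty$. Hence this receiver reaches capacity at no fixed radius. For every $\ell\geq4$, the coupled MN ensemble has asymptotically the same gap, including the constant. The gap predicted by the area under the detector's erasure EXIT curve is asymptotically four times as large. Achievability for MN codes uses Kasai's partly computer-assisted positivity theorem for memoryless channels. The other results do not.
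\end{abstract}

\section{Introduction}

Kasai~\cite{KM} proved a capacity criterion for spatially coupled MacKay--Neal (MN) codes on additive symmetric Markov noise. The degrees of the code are fixed in that theorem, but the detector is not: the radius of its BCJR window is chosen after the chain length and the iteration count, and no bound on it is given. We ask how far the theorem can be strengthened by fixing the radius too. Every fixed radius leaves a gap to capacity, whatever outer code is used. We compute this gap asymptotically and show that the MN ensemble attains it.

\subsection{Historical background}

Kav\v{c}i\'c, Ma, and Mitzenmacher~\cite{KMM} used a windowed form of the BCJR algorithm~\cite{BCJR} to establish density evolution (DE) for joint detection and decoding. The window makes decoding neighborhoods finite. It has the same role in~\cite{KM}, where the window detector is shown to be within $4(1-2p)^W$ of the unrestricted one in bounded-Lipschitz distance. That paper builds on the MN theorem for binary-input memoryless symmetric (BMS) channels~\cite{KB}. We know of no earlier lower bound on the rate lost through the window.

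The rates of iterative receivers are usually studied through areas. Ashikhmin, Kramer, and ten Brink~\cite{AKtB} proved the area property of extrinsic information transfer (EXIT) curves for erasure priors. M\'easson, Montanari, Richardson, and Urbanke~\cite{MMRU} extended it to BMS families, and the matching condition of~\cite{MMU} uses it to bound the rate of iterative decoding by capacity. Yuan, Ping, Xu, and Kav\v{c}i\'c~\cite{YPXK} matched a scalar Gaussian transfer curve with superposition codes. Section~\ref{sec:rate} adapts these two ideas to density-valued messages. The EXIT area also serves as a rate estimate for suboptimal detectors, for example in~\cite{CRTB}. For the window detector, we find that the area depends on the shape of the prior messages at the leading order of the loss.

This dependence arises because observations speed up the forgetting of a hidden Markov filter, an effect known from filter stability~\cite{AZ,Chi}. We need its mean-square form for weak observations of arbitrary BMS shape, with the leading constant.

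\subsection{Channel and results}

\begin{definition}[Symmetric Markov noise]\label{def:channel}
Fix $0<p<1/2$ and put $\rho=1-2p$. The channel is $Y_t=X_t\oplus E_t$. The noise $(E_t)$ is a stationary binary Markov chain, independent of the input, which changes state with probability $p$ at each step. The receiver knows $p$.
\end{definition}

The capacity is $C=C(p)=1-h_2(p)$, where $h_2$ is the binary entropy. Its Taylor series and the tail of that series are
\begin{equation}\label{eq:tail}
 C=\sum_{k\geq1}\gamma_k\rho^{2k},\qquad
 \tau_W=\tau_W(p)=\sum_{k>W}\gamma_k\rho^{2k},\qquad
 \gamma_k=\frac1{2k(2k-1)\ln2}.
\end{equation}
As $W\to\infty$, uniformly for $p$ in compact subsets of $(0,1/2)$,
\begin{equation}\label{eq:tailasym}
 \tau_W\sim\frac{\xi\rho^{2W}}{4W^2\ln2},\qquad\text{where }\xi=\frac{\rho^2}{1-\rho^2}.
\end{equation}

We study the architecture of~\cite{KM} with an arbitrary outer code. The coded bits are divided into long sections and permuted uniformly inside each section. The receiver alternates between the outer decoder and a matched BCJR detector. The detector output at a position is computed from the channel outputs within distance $W$ and from the decoder's messages, called \emph{helpers}, at the other positions of that window. Let $C_W=C_W(p)$ be the supremum of the rates at which the DE bit error can be made to vanish. The supremum allows nonlinear outer codes, exact a posteriori outer decoding, and any number of rounds; Definition~\ref{def:turbo} gives the details. Let $A_W$ be the area under the detector's EXIT curve for erasure helpers, defined in~\eqref{eq:exit}.

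\begin{theorem}[Cost of the window]\label{thm:window}
For every $0<p<1/2$ and $W\geq1$,
\[
 \tfrac15\,\tau_W\leq C-C_W\leq6\,\tau_W .
\]
As $W\to\infty$, uniformly for $p$ in compact subsets of $(0,1/2)$,
\[
 C-C_W\sim\tau_W,\qquad C-A_W\sim4\tau_W .
\]
\end{theorem}

The second result concerns the ensemble and the sum-product decoder of~\cite{KM}, with chain length $L$ and coupling width $w$.

\begin{theorem}[MN codes attain the asymptotic gap]\label{thm:mn}
Fix $\ell\geq4$ and $0<\epsilon<1$. Put $R=3/\ell$, and define $p_*\in(0,1/2)$ by $C(p_*)=R$. There is $W_0$ such that the following holds for the coupled $(\ell,3,3)$-MN ensemble, every fixed radius $W\geq W_0$, and every $0<p<1/2$.
\begin{enumerate}
\item[(a)] If $C(p)-R\geq(1+\epsilon)\tau_W(p_*)$, then DE converges to perfect information for all sufficiently large $w$ and all $L$. There are code realizations whose actual rate tends to $R$ and whose average information-bit error tends to zero at this radius.
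\item[(b)] If $C(p)-R\leq(1-\epsilon)\tau_W(p_*)$, then $R>C_W(p)$. The average transmitted-bit error of DE has positive lower limit along every sequence of lengths, widths, and iteration counts with $w/L\to0$.
\end{enumerate}
For every $W\geq1$, the conclusion of (b) also holds whenever $C(p)-R<\tau_W(p)/5$.
\end{theorem}

Thus the criterion $R<C$ of~\cite{KM} fails in DE for every radius chosen independently of $p$. By~\eqref{eq:tailasym}, the least radius that works at gap $\delta=C(p)-R\downarrow0$ is
\[
 \frac{\ln(1/\delta)-2\ln\ln(1/\delta)}{2\ln(1/\rho_*)}+O(1),\qquad\rho_*=1-2p_*,
\]
both for MN codes and for the best outer code. The two theorems also show that, for large $W$, MN codes decode on channels whose EXIT area $A_W$ is smaller than the code rate.

The converse statements concern DE, in which the section size tends to infinity before the number of rounds. They also depend on the architecture. They do not cover structured interleaving with decision feedback~\cite{MB,SPS}, or detectors that pass state metrics between windows.

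\subsection{Proof outline and relation to the BMS reduction}

During decoding, the helper law moves from absent to perfect information. The unrestricted detector is the gradient of an entropy functional, so its area along every such path is $C$. For the window detector the area depends on the path, and Theorem~\ref{thm:variational} identifies $C_W$ with the largest area.

Section~\ref{sec:screen} estimates the missing area. Suppose the helpers have mean squared reliability $\theta$. A helper at distance $k$ contributes about $\theta\rho^{2k}$, reduced by a screening factor for each helper in between. This factor is $1-\theta$ for erasure helpers. It is about $1-2\theta$ for \emph{soft} helpers, whose information comes from many small reliabilities. Integrating $\theta e^{-k\theta}$ and $\theta e^{-2k\theta}$ gives $1/k^2$ and $1/(4k^2)$. This explains the power $W^{-2}$ and the factor four.

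The shift argument of~\cite{KM} uses the gradient structure of the unrestricted detector. In Section~\ref{sec:mn} we replace it by a summation by parts along a stalled profile, a density-valued form of the spatial integration in~\cite{KRU}. It bounds the potential at the end of the profile by the missing area plus $6/w$. We then prove that the MN check nodes make all weak helpers soft. A strict form of the entropy correction of~\cite[Lemma~3.1]{KM} shows that only the trivial fixed point matters near capacity.

\section{Preliminaries}\label{sec:prelim}

\subsection{BMS laws and the detector}

A BMS law is the law of a reliability $V\in[0,1]$. An observation of a sign $\sigma$ with this law is $z=\pm V$, where $z=\sigma V$ with probability $(1+V)/2$ given $V$. Its bit error is $\E(1-V)/2$. Absent and perfect information are $\Delta_0$ and $\Delta_\infty$, and $\star,\cc$ are the variable and check convolutions. We write $a\preceq b$ if $b$ is a degraded version of $a$. Equivalently, $\E_a\phi(V)\geq\E_b\phi(V)$ for all even convex $\phi\in C^1[-1,1]$, or for all $\phi(v)=(|v|-r)_+$ with $0\leq r\leq1$. Mixtures and convolutions are monotone and weakly continuous, the order is weakly closed, and monotone sequences converge. See~\cite[Ch.~4]{RU} and~\cite[Sec.~II]{KYMP} for these facts and for the identities
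\begin{gather}
 M_k(a):=\E V^{2k},\qquad I(a)=\sum_k\gamma_kM_k(a),\qquad
 \ip ab:=I(a\cc b)=\sum_k\gamma_kM_k(a)M_k(b),\nonumber\\
 I(a\star b)=I(a)+I(b)-\ip ab.\label{eq:duality}
\end{gather}
Here $I(a)$ is the capacity of $a$. We extend $M_k$ and $I$ linearly, and the bracket bilinearly, to signed measures. Note that $\ip a{\Delta_0}=0$ and $\ip a{\Delta_\infty}=I(a)$. We also use
\[
 N(a)=\sum_{k\geq1}M_k(a)=\E\frac{V^2}{1-V^2},\qquad
 \beta(a)=\E(1-V^2)^2,\qquad \kappa(a)=\frac{M_2(a)}{M_1(a)},
\]
with $\kappa(\Delta_0)=0$. Jensen's inequality gives $\beta(a)\geq(1-M_1(a))^2$. The number $\beta$ will be the screening factor, and small $\kappa$ expresses softness.

\begin{lemma}[Moment inequalities]\label{lem:moments}
Let $c'\preceq c$ and $d'\preceq d$. Whenever the values of $N$ below are finite,
\begin{gather}
 \gamma_1M_1(c'-c)M_1(d'-d)\leq\ip{c'-c}{d'-d}\leq\gamma_1[N(c')-N(c)]M_1(d'-d),\label{eq:compare}\\
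 N(a\star b)=N(a)+N(b)+4N(a)N(b).\label{eq:N}
\end{gather}
For arbitrary BMS laws, still with $c'\preceq c$,
\begin{gather}
 \max\{M_1(a),M_1(b)\}\leq M_1(a\star b)\leq1-(1-M_1(a))(1-M_1(b)),\label{eq:M1}\\
 M_1(a\star c')-M_1(a\star c)\geq\beta(a)M_1(c'-c),\label{eq:gain}\\
 \kappa(a_1\star\dots\star a_n)\leq\frac1\Theta\sum_iM_2(a_i)+4\Theta
 \quad\text{if }\Theta:=\sum_iM_1(a_i)>0.\label{eq:kappa}
\end{gather}
\end{lemma}
\begin{proof}
All moments of $c'-c$ and $d'-d$ are nonnegative. The function $\gamma_1v^2-\gamma_kv^{2k}$ has second derivative $(1-v^{2k-2})/\ln2\geq0$, so $\gamma_kM_k(d'-d)\leq\gamma_1M_1(d'-d)$. This proves~\eqref{eq:compare}.

Suppose a sign has conditional mean $m$ and is observed with reliability $v$. Then $z=\pm v$ with probabilities $(1\pm mv)/2$. The new mean $\hat m$, and the update $\hat m'$ of another value $m'$ by the same $z$, satisfy
\begin{equation}\label{eq:bayes}
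 \hat m=\frac{m+z}{1+mz},\quad
 1-\hat m^2=\frac{(1-m^2)(1-z^2)}{(1+mz)^2},\quad
 \hat m'-\hat m=\frac{(m'-m)(1-z^2)}{(1+mz)(1+m'z)}.
\end{equation}
Put $s=m^2$ and $t=v^2$. We may assume $t<1$, since the pointwise inequalities needed below are immediate for $t=1$. Averaging over $z$ gives
\[
 \E(1-\hat m^2)=\frac{(1-s)(1-t)}{1-st},\qquad
 \E\frac{\hat m^2}{1-\hat m^2}=\frac{s+t+2st}{(1-s)(1-t)}.
\]
These identities prove~\eqref{eq:M1} and~\eqref{eq:N}. Since $(1+x)^{-3}\geq1-3x$ for $x>-1$,
\begin{align*}
 \E\,\hat m^2(1-\hat m^2)&=\frac{(1-s)(1-t)}2\sum_{z=\pm v}\frac{(m+z)^2}{(1+mz)^3}\\
 &\geq(1-s)(1-t)(s+t-6st)\geq s(1-s)+t(1-t)-8st.
\end{align*}
By induction, $a=a_1\star\dots\star a_n$ has $M_1(a)\leq\Theta$ and $M_1(a)-M_2(a)\geq\Theta-\sum_iM_2(a_i)-4\Theta^2$. As $1-\kappa(a)\geq[M_1(a)-M_2(a)]/\Theta$, we obtain~\eqref{eq:kappa}.

For~\eqref{eq:gain}, realize $c$ as a garbling of $c'$, with posterior means $m$ and $m'$. Orthogonality gives $M_1(c'-c)=\E(m'-m)^2$, and the same identity holds after a further observation of law $a$. Given both experiments, the law of $z$ is governed by $m'$. Hence
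\begin{equation}\label{eq:twopoint}
 \E[(\hat m'-\hat m)^2\mid m,m',v]=(m'-m)^2(1-v^2)^2\,\frac{F(v)+F(-v)}2,
\end{equation}
where $F(z)=(1+mz)^{-2}(1+m'z)^{-1}$. The last factor is at least one because $F(v)F(-v)\geq1$.
\end{proof}

Given the channel output, a helper for $X_t$ is a BMS observation of $E_t$. The two halves of a window are independent given the central noise bit. Let $B$ be the binary symmetric channel (BSC) of reliability $\rho$. For helper law $d$, the detector output law is therefore
\begin{equation}\label{eq:detector}
 e_W(d)=u_W\star u_W,\qquad u_0=\Delta_0,\qquad u_{k+1}=B\cc(d\star u_k).
\end{equation}
The laws $u_k$ improve to a limit $u_\infty$, which defines $e_\infty$. In~\cite{KM} these maps are called $e_W^{\mathrm{win}}$ and $e$. They improve when $d$ improves, $W$ increases, or $p$ decreases. The reliability is at most $\rho$ under $u_k$, and at most $\bar\rho=2\rho/(1+\rho^2)<1$ under $e_W(d)$.

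The letter $K$ denotes a positive constant that may change from line to line. It depends only on $p$, and it can be chosen uniformly on compact subsets of $(0,1/2)$.

\subsection{The MN recursion}

Let $R=3/\ell$ and $\perfect=(\Delta_\infty,\Delta_\infty)$. In a pair of laws, the first entry refers to punctured variables and the second to transmitted variables. The order on pairs is componentwise, and the bracket of two pairs is the sum of the two brackets. Define
\begin{gather*}
 \mathsf g(a,b)=(a^{\cc2}\cc b^{\cc3},\ a^{\cc3}\cc b^{\cc2}),\\
 \mathsf f(y;c)=(y_1^{\star(\ell-1)},\ c\star y_2^{\star2}),\qquad
 \mathsf f_W(y)=\mathsf f(y;e_W(y_2^{\star3})).
\end{gather*}
The coupled DE of~\cite[Secs.~5--6]{KM} at radius $W$ starts from $y_i^0=(\Delta_0,\Delta_0)$ and reads
\begin{equation}\label{eq:coupled}
 o_i^t=\begin{cases}\mathsf f_W(y_i^{t-1}),&1\leq i\leq L,\\ \perfect,&\text{otherwise},\end{cases}\qquad
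 x_j^t=\frac1w\sum_{k=0}^{w-1}o^t_{j-k},\qquad
 y_i^t=\frac1w\sum_{k=0}^{w-1}\mathsf g(x^t_{i+k}).
\end{equation}
All these laws improve with $t$. The helper law of section $i$ is $d_i^t=(y_{i,2}^t)^{\star3}$, and its transmitted bits have posterior law $e_W(d_i^t)\star d_i^t$. We will use the check and variable functionals
\[
 \Phi(a,b)=I(a^{\cc3}\cc b^{\cc3}),\qquad
 \Psi(y)=3I(y_1)-RI(y_1^{\star\ell})+3I(y_2)-I(y_2^{\star3}).
\]
They satisfy $\ip x{\mathsf g(x)}=2\Phi(x)$, $\Phi(\perfect)=1$, and $\Psi(\perfect)=5-R$. Both vanish at $(\Delta_0,\Delta_0)$.

\paragraph{Results used.} We import three facts from~\cite{KM,KB}.
\begin{enumerate}
\item[(R1)] Observe $E_1,\dots,E_n$ through independent channels of law $d$. The conditional entropy per symbol converges to a weakly continuous function $h(d)$. The coordinate average of the extrinsic laws converges weakly to $e_\infty(d)$~\cite[Lemma~4.2]{KM}.
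\item[(R2)] Let $\ell\geq4$, let $c$ be any BMS law, and let $x=(a,b)\ne\perfect$ satisfy $x=\mathsf f(y;c)$ with $y=\mathsf g(x)$. Then $\E\sqrt{1-V^2}\geq1/25$ under at least one of $a,b$~\cite[Lemma~6.1]{KB}. Moreover,
\begin{equation}\label{eq:bms}
 I(c)-R+5\Phi(x)-\Psi(y)-\ip c{y_2^{\star3}}\geq\min\{0,I(c)-R\}.
\end{equation}
By~\eqref{eq:duality}, the left side is the BMS potential of~\cite[Definition~4.1]{KB}. For $I(c)>R$ the bound follows from~\cite[Theorem~6.3]{KB}, whose proof uses interval certificates for $\ell\leq32$. For $I(c)\leq R$ it follows from~\cite[Lemma~3.3]{KM} by letting the comparison capacity decrease to $R$.
\item[(R3)] For fixed $L,w,W,t$, the ensemble-average bit errors of both variable types converge to the values given by~\eqref{eq:coupled} as the section size grows~\cite[Lemma~6.1]{KM}.
\end{enumerate}
Only Theorem~\ref{thm:mn}(a) depends on (R2) and (R3).

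\section{The rate of a window detector}\label{sec:rate}

\subsection{Area sums}

Let $X\in\{0,1\}^n$ have any distribution. Observe its coordinates through independent BMS channels $\bc=(c_1,\dots,c_n)$, with outputs $O=(O_1,\dots,O_n)$. The extrinsic law $\mathsf D_i(\bc)$ is the law of $|\E[(-1)^{X_i}\mid O_{-i}]|$, where $O_{-i}$ omits $O_i$. By Jensen's inequality it improves when $\bc$ improves. The following is a finite-difference form of the area theorem of~\cite{MMRU}.

\begin{lemma}[Area bounds]\label{lem:area}
Put $\Omega(\bc)=\sum_iI(c_i)-I(X;O)$. If $\bc'\preceq\bc$, then
\[
 \sum_i\ip{\mathsf D_i(\bc)}{c_i'-c_i}\leq\Omega(\bc')-\Omega(\bc)\leq\sum_i\ip{\mathsf D_i(\bc')}{c_i'-c_i}.
\]
\end{lemma}
\begin{proof}
The chain rule and~\eqref{eq:duality} give
\[
 I(X;O)-I(X;O_{-i})=I(\mathsf D_i\star c_i)-I(\mathsf D_i)=I(c_i)-\ip{\mathsf D_i}{c_i}.
\]
Replacing $c_i$ alone by $c_i'$ therefore changes $\Omega$ by $\ip{\mathsf D_i}{c_i'-c_i}$. Replace the coordinates one at a time. At each step, $\mathsf D_i$ lies between $\mathsf D_i(\bc')$ and $\mathsf D_i(\bc)$.
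\end{proof}

A \emph{chain} is a sequence $\bd=(d_0,\dots,d_T)$ of BMS laws with $d_t\preceq d_{t-1}$. It is \emph{complete} if $d_0=\Delta_0$ and $d_T=\Delta_\infty$. Its mesh is $|\bd|=\max_tM_1(d_t-d_{t-1})$. For $1\leq W\leq\infty$, define the lower and upper area sums
\[
 S_W^-(\bd)=\sum_{t=1}^T\ip{e_W(d_{t-1})}{d_t-d_{t-1}},\qquad
 S_W^+(\bd)=\sum_{t=1}^T\ip{e_W(d_t)}{d_t-d_{t-1}}.
\]
Inserting mixtures of consecutive laws does not decrease $S_W^-$, and can make the mesh arbitrarily small. Since $N(e_W(d))\leq K$, the upper bound in~\eqref{eq:compare} telescopes to
\begin{equation}\label{eq:mesh}
 0\leq S_W^+(\bd)-S_W^-(\bd)\leq K|\bd|.
\end{equation}
Apply Lemma~\ref{lem:area} to the noise vector, divide by $n$, and use (R1). With $\chi(d)=I(d)+h(d)-(1-C)$, we obtain
\begin{equation}\label{eq:chi}
 S_\infty^-(\bd)\leq\chi(d_T)-\chi(d_0)\leq S_\infty^+(\bd),\qquad
 \chi(\Delta_0)=0,\quad\chi(\Delta_\infty)=C.
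\end{equation}

\subsection{A variational formula}

\begin{definition}[Interleaved turbo detection]\label{def:turbo}
An outer code consists of a random word $X\in\{0,1\}^n$, the image of a uniform message under any encoder, and a partition of its coordinates into sections. Its rate is $H(X)/n$, which is the usual rate if the encoder is injective. For each section $s$, put $d_s^0=\Delta_0$ and
\begin{equation}\label{eq:turbo}
 c_s^t=e_W(d_s^{t-1}),\qquad d_s^t=\frac1{|s|}\sum_{i\in s}\mathsf D_i(\bc^t),
\end{equation}
where $\bc^t$ assigns $c_s^t$ to every coordinate of $s$. The error after $T$ rounds is the bit error of $e_W(d_s^T)\star d_s^T$, averaged with weights $|s|/n$. A rate is achievable if it is the limit of the rates of outer codes whose errors, after suitable numbers of rounds, tend to zero. The supremum of achievable rates is $C_W$.
\end{definition}

The recursion~\eqref{eq:turbo} is the DE of the following system. Many independent codewords are scrambled by a known fair sequence, and the bits that belong to one section are pooled, permuted uniformly, and sent consecutively. In each round, every codeword receives exact extrinsic a posteriori decoding. Scrambling makes the messages symmetric, and it can be omitted for linear codes.

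\begin{theorem}[Variational formula]\label{thm:variational}
For every finite $W\geq1$, we have $C_W=\sup_{\bd}S_W^-(\bd)$, where $\bd$ ranges over complete chains. If an outer code of rate $R_0$ has error $P$ after some number of rounds, then $R_0\leq C_W+h_2(P)$.
\end{theorem}
\begin{proof}
Write $S_*$ for the supremum.

\emph{Converse.} The laws in~\eqref{eq:turbo} improve with $t$, and $c_s^1=\Delta_0$. The functional $\Omega$ is $0$ for absent observations and $n(1-R_0)$ for perfect ones. Apply the lower bound of Lemma~\ref{lem:area} along $\bc^1,\dots,\bc^T$, and then from $\bc^T$ to perfect observations. Summation by parts gives
\begin{align*}
 1-R_0&\geq\sum_s\frac{|s|}n\Bigl[\sum_{t=1}^{T-1}\ip{d_s^t}{c_s^{t+1}-c_s^t}+\ip{d_s^T}{\Delta_\infty-c_s^T}\Bigr]\\
 &=\sum_s\frac{|s|}n\bigl[I(d_s^T)-S_W^-(d_s^0,\dots,d_s^T)\bigr].
\end{align*}
Appending $\Delta_\infty$ completes the chain, so $S_W^-(d_s^0,\dots,d_s^T)\leq S_*-\ip{e_W(d_s^T)}{\Delta_\infty-d_s^T}$. By~\eqref{eq:duality} and concavity of $h_2$,
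\[
 R_0\leq S_*+\sum_s\frac{|s|}n\bigl[1-I(e_W(d_s^T)\star d_s^T)\bigr]\leq S_*+h_2(P).
\]

\emph{Achievability.} Fix a complete chain $(\bar d_0,\dots,\bar d_T)$ and $0<\lambda<1$. Let $\tilde c_t$ be $e_W(\bar d_{t-1})$ with all reliabilities multiplied by $\lambda$. These channels improve with $t$. Successive garbling of a fair sign $\sigma$ gives a Markov chain $G_0,\dots,G_T=\sigma$ in which $G_t=\E[\sigma\mid G_t]$ is an observation of law $\bar d_t$. If $O$ observes $\sigma$ through $\tilde c_t$, then~\eqref{eq:duality} gives
\[
 I(G_t;O\mid G_{t-1})=I(G_t;O)-I(G_{t-1};O)=\ip{\tilde c_t}{\bar d_t-\bar d_{t-1}}.
\]
Draw a random superposition code~\cite{Cover,Bergmans} of length $n$ with layers $G_1,\dots,G_T$. Give layer $t$ the rate $R_t=\lambda\ip{\tilde c_t}{\bar d_t-\bar d_{t-1}}$, with a single message if $R_t=0$. Transmit the last layer, and use one section.

Let $J$ be an independent uniform coordinate. The random coding theorem for degraded broadcast channels shows that layers $1,\dots,t$ can be decoded from $\tilde c_t$-observations of the coordinates other than $J$, with error tending to zero. Its proof by threshold decoding applies to our alphabets, since the information densities are bounded. Under the random codebook the transmitted layers are iid across coordinates, so their empirical law converges in probability. Markov's inequality now yields deterministic codebooks with two properties as $n\to\infty$: all these decoding errors vanish, and $(G_{t,J},\sigma_J)$ converges in law to $(G_t,\sigma)$ for each $t$. By Fano's inequality the rates of these codes tend to $\sum_tR_t$.

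Pass to a subsequence on which $d^0,\dots,d^T$ from~\eqref{eq:turbo} converge weakly. We prove $\lim d^t\preceq\bar d_t$ by induction, the case $t=0$ being clear. The hypothesis for $t-1$ gives $\lim c^t\preceq e_W(\bar d_{t-1})$. We claim that $c^t\preceq\tilde c_t$ for large $n$. This is trivial if $\tilde c_t=\Delta_0$. Otherwise let $v_0$ be the largest point in the support of $\tilde c_t$. The continuous function $r\mapsto\E(V-r)_+$ is strictly larger under $e_W(\bar d_{t-1})$ than under $\tilde c_t$ on $[0,v_0]$, and under $\tilde c_t$ it vanishes beyond $v_0$. Weak convergence implies uniform convergence of these $1$-Lipschitz functions, which proves the claim.

By garbling the $c^t$-observations $O_{-J}$ and decoding, we thus obtain an estimate $\hat G$ that equals $G_{t,J}$ with probability tending to one. Let $m=\E[\sigma_J\mid J,O_{-J}]$, so that $|m|$ has law $d^t$. For even convex $\phi\in C^1[-1,1]$,
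\[
 \E\phi(m)\geq\E\bigl[\phi(\hat G)+\phi'(\hat G)(m-\hat G)\bigr]
 =\E\bigl[\phi(\hat G)+\phi'(\hat G)(\sigma_J-\hat G)\bigr]\longrightarrow\E\phi(G_t).
\]
This completes the induction. In particular $d^T\to\Delta_\infty$, so the error vanishes. Finally, $\sum_tR_t\to S_W^-(\bar d_0,\dots,\bar d_T)$ as $\lambda\uparrow1$.
\end{proof}

\section{Screening by the helpers}\label{sec:screen}

By~\eqref{eq:compare}, the area lost through the window is bounded below by means of $M_1$ and above by means of $N$. We estimate both quantities. In the next two lemmas $d$ is any helper law, $\theta=M_1(d)$, and $\beta=\beta(d)=1-2\theta+M_2(d)$.

\begin{lemma}[Lower screening bound]\label{lem:lower}
For all $k$ we have $M_1(u_k)\leq\xi\theta$. For all $W\geq1$,
\begin{equation}\label{eq:lower}
 M_1(e_\infty(d))-M_1(e_W(d))\geq2\sum_{k>W}\rho^{2k}\,\theta\,\beta^{k-1}(1-\theta)^{2\min\{k,\xi\}}.
\end{equation}
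\end{lemma}
\begin{proof}
Put $\mu_k=M_1(u_k)$, so that $\mu_0=0$ and $\mu_1=\rho^2\theta$. By~\eqref{eq:gain} and~\eqref{eq:detector}, $\mu_{k+1}-\mu_k\geq\rho^2\beta(\mu_k-\mu_{k-1})$. Hence $\mu_k-\mu_{k-1}\geq\rho^{2k}\theta\beta^{k-1}$.

By~\eqref{eq:M1}, $\mu_{k+1}\leq\rho^2[\theta+(1-\theta)\mu_k]$. Induction gives both $1-\mu_k\geq(1-\theta)^k$ and $\mu_k\leq\xi\theta/(1+\xi\theta)$. The second bound implies $1-\mu_k\geq e^{-\xi\theta}\geq(1-\theta)^\xi$. Now apply~\eqref{eq:gain} to each half of the window in turn:
\[
 M_1(e_k(d))-M_1(e_{k-1}(d))\geq[\beta(u_k)+\beta(u_{k-1})](\mu_k-\mu_{k-1})\geq2(1-\mu_k)^2(\mu_k-\mu_{k-1}).
\]
Summing over $k>W$ proves~\eqref{eq:lower}.
\end{proof}

\begin{lemma}[Upper screening bound]\label{lem:upper}
For all $W\geq1$,
\begin{equation}\label{eq:global}
 N(e_\infty(d))-N(e_W(d))\leq K\rho^{2W}e^{-(1-\rho^2)\theta W}.
\end{equation}
If $\theta\leq(1-\rho)/2$, then also
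\begin{equation}\label{eq:local}
 N(e_\infty(d))-N(e_W(d))\leq2\xi\theta\,(\rho^2\beta)^W\exp\{K(\theta+W\theta^2+\rho^W)\}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\theta>0$. Observe the signs $\sigma_t=(-1)^{E_t}$, $t\in\mathbb Z$, through independent channels of law $d$, with outputs $z_t$. For $k\geq0$ put
\[
 m_k=\E[\sigma_k\mid z_0,\dots,z_{k-1}],\qquad m_k'=\E[\sigma_k\mid z_t,\ t<k].
\]
Their absolute values have laws $u_k$ and $u_\infty$. Both lie in $[-\rho,\rho]$, and both are updated by $m\mapsto\rho\hat m$, with $z=z_k$ in~\eqref{eq:bayes}. Define
\[
 P_k=\E(m_k'-m_k)^2,\qquad Q_k=\E\bigl[(m_k'-m_k)^2(m_k^2+m_k'^2)\bigr].
\]
The function $\varphi(m)=m^2/(1-m^2)$ satisfies $\varphi''(m)/2\leq1+Km^2$ on $[-\rho,\rho]$. Since $\E[m_W'\mid m_W]=m_W$, Taylor's formula gives $N(u_\infty)-N(u_W)\leq P_W+KQ_W$. Also $N(u_k)\leq K\theta$ by Lemma~\ref{lem:lower}. Therefore~\eqref{eq:N} yields
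\begin{equation}\label{eq:PQ}
 N(e_\infty(d))-N(e_W(d))\leq2(1+K\theta)(P_W+KQ_W).
\end{equation}

For the first assertion, put $\Gamma_k=(m_k'-m_k)^2/[(1-m_k^2)(1-m_k'^2)]$. By~\eqref{eq:bayes}, $(\hat m_k'-\hat m_k)^2=\Gamma_k(1-\hat m_k^2)(1-\hat m_k'^2)$. Hence
\[
 \Gamma_{k+1}=\rho^2\Gamma_k\,\frac{1-\hat m_k^2}{1-\rho^2\hat m_k^2}\,\frac{1-\hat m_k'^2}{1-\rho^2\hat m_k'^2}
 \leq\rho^2\Gamma_k\bigl[1-(1-\rho^2)\hat m_k'^2\bigr].
\]
Given $(z_t)_{t<k}$, the mean of $\hat m_k'^2$ is at least $\theta$, by~\eqref{eq:M1}. Thus $P_W\leq\E\Gamma_W\leq K\rho^{2W}e^{-(1-\rho^2)\theta W}$. Together with $Q_W\leq2P_W$ and~\eqref{eq:PQ}, this proves~\eqref{eq:global}.

For the second assertion, consider the function $F$ of~\eqref{eq:twopoint}. For $|m|,|m'|\leq\rho$ and $|z|\leq1$, it satisfies $|F''|\leq K(m^2+m'^2)$. Its average over $z=\pm v$ therefore lies between $1$ and $1+Kv^2(m^2+m'^2)$. The formula for $Q_{k+1}$ has the same form, with $F$ replaced by $\rho^2(\hat m^2+\hat m'^2)F$. This function of $z$ equals $\rho^2(m^2+m'^2)$ at zero, and its second derivative is bounded by $K$. Averaging over $v$ gives
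\[
 \rho^2\beta P_k\leq P_{k+1}\leq\rho^2(\beta P_k+K\theta Q_k),\qquad
 Q_{k+1}\leq\rho^2(\rho^2Q_k+K\theta P_k).
\]
Here $0<P_0\leq\xi\theta$, and $\beta\geq1-2\theta\geq\rho$. The ratios $r_k=Q_k/P_k$ satisfy $r_0\leq1$ and $r_{k+1}\leq\rho r_k+K\theta$. Hence $r_k\leq\rho^k+K\theta$, and
\[
 P_W\leq\xi\theta(\rho^2\beta)^W\prod_{k<W}(1+K\theta r_k)\leq\xi\theta(\rho^2\beta)^We^{K(\theta+W\theta^2)}.
\]
Substituting this and $Q_W=r_WP_W$ in~\eqref{eq:PQ} proves~\eqref{eq:local}.
\end{proof}

Call a family of laws \emph{$(\eta,\theta_0)$-soft} if each member $d$ with $M_1(d)\leq\theta_0$ has $\kappa(d)\leq\eta$.

\begin{lemma}[Loss along a soft chain]\label{lem:softloss}
Fix $0<\eta<1$, $\theta_0>0$, and a compact set $\mathcal P\subset(0,1/2)$. For all sufficiently large $W$, every $p\in\mathcal P$, and every $(\eta,\theta_0)$-soft chain $\bd$,
\[
 S_\infty^+(\bd)-S_W^+(\bd)\leq(1-\eta)^{-3}\tau_W+K|\bd|.
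\]
\end{lemma}
\begin{proof}
With $K$ from~\eqref{eq:local}, decrease $\theta_0$ so that $\theta_0\leq(1-\rho)/2$ and $K\theta_0\leq\eta/2$, and take $W\geq2K/\eta$. A member $d$ of the chain with $\theta\leq\theta_0$ has $\beta\leq e^{-(2-\eta)\theta}$ and $K(\theta+W\theta^2)\leq\eta W\theta$. Use~\eqref{eq:local} for these members and~\eqref{eq:global} for the others. In both cases,
\[
 N(e_\infty(d))-N(e_W(d))\leq2\xi\rho^{2W}e^{K\rho^W}\theta e^{-2(1-\eta)W\theta}+K\rho^{2W}e^{-(1-\rho^2)\theta_0W}.
\]
By~\eqref{eq:compare}, $S_\infty^+-S_W^+$ is at most $\gamma_1$ times a Riemann sum of the right side in $\theta$. The function $\theta e^{-2(1-\eta)W\theta}$ is $1$-Lipschitz, so its Riemann sum is at most $[2(1-\eta)W]^{-2}+|\bd|$. Since $2\gamma_1=1/\ln2$, formula~\eqref{eq:tailasym} bounds the total by $[(1-\eta)^{-2}+o(1)]\tau_W+K|\bd|$, uniformly in $p$ and $\bd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
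\emph{Lower bounds.} For a complete chain, \eqref{eq:chi} gives $C-S_W^-\geq S_\infty^--S_W^-$. Bound the right side by the lower inequality in~\eqref{eq:compare}, by~\eqref{eq:lower}, and by $\beta\geq(1-\theta)^2$. Refining the chain does not decrease $S_W^-$, and it turns the resulting Riemann sum into an integral. Put $k'=k+\min\{k,\xi\}$, and define $\gamma_{k'}$ by the formula in~\eqref{eq:tail}. Theorem~\ref{thm:variational} gives
\begin{equation}\label{eq:explicit}
 C-C_W\geq2\gamma_1\sum_{k>W}\rho^{2k}\int_0^1\theta(1-\theta)^{2k'-2}\dd\theta=\sum_{k>W}\gamma_{k'}\rho^{2k}.
\end{equation}
For $k\geq2$ we have $\gamma_{k'}/\gamma_k\geq\gamma_{2k}/\gamma_k=(2k-1)/(8k-2)>1/5$. Also $\gamma_{k'}/\gamma_k\to1$, uniformly for bounded $\xi$. Hence $C-C_W\geq\tau_W/5$ and $C-C_W\geq(1-o(1))\tau_W$.

\emph{BSC helpers.} A BSC has $\kappa=M_1$, so a complete chain of BSCs is $(\eta,\eta)$-soft for every $\eta$. By~\eqref{eq:mesh}, \eqref{eq:chi}, and Lemma~\ref{lem:softloss}, such a chain satisfies $S_W^-\geq C-(1-\eta)^{-3}\tau_W-K|\bd|$ for large $W$. Let the mesh tend to zero. As $\eta$ is arbitrary, $C-C_W\leq(1+o(1))\tau_W$.

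\emph{Erasure helpers.} Put $d_\theta=\theta\Delta_\infty+(1-\theta)\Delta_0$. Along complete chains of these laws, as the mesh tends to zero, $S_W^\pm$ converge to the EXIT area
\begin{equation}\label{eq:exit}
 A_W=\int_0^1I(e_W(d_\theta))\dd\theta .
\end{equation}
Thus $A_W\leq C_W$, and $A_\infty=C$ by~\eqref{eq:chi}. On each side of the window only the nearest unerased helper matters, so
\[
 u_\infty-u_W=\sum_{k>W}\theta(1-\theta)^{k-1}(B^{\cc k}-\Delta_0).
\]
We have $e_\infty-e_W=(u_\infty+u_W)\star(u_\infty-u_W)$, and $I(a\star b)-I(a)\leq I(b)$ by~\eqref{eq:duality}. This gives the upper bound in
\[
 2\gamma_1\sum_{k>W}\frac{\rho^{2k}}{(k+2\xi)(k+2\xi+1)}\leq C-A_W\leq2\sum_{k>W}\frac{I(B^{\cc k})}{k(k+1)}.
\]
The lower bound follows from $I(e_\infty-e_W)\geq\gamma_1M_1(e_\infty-e_W)$ and~\eqref{eq:lower}, with $\beta=1-\theta$. Since $I(B^{\cc k})\sim\gamma_1\rho^{2k}$ and $2\gamma_1/k^2\sim4\gamma_k$, both bounds are asymptotic to $4\tau_W$. Finally, $I(B^{\cc k})\leq\rho^{2k}$ and $2/(k(k+1))\leq(8\ln2)\gamma_k$. Hence $C-C_W\leq C-A_W\leq6\tau_W$ for all $p$ and $W$.
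\end{proof}

\section{Threshold of the coupled ensemble}\label{sec:mn}

The codes in Theorem~\ref{thm:variational} were built to follow a prescribed chain. The MN ensemble generates its own chains, one in time and one in space. The first gives the converse and the second gives achievability.

For a zero-mass measure $\nu$, \eqref{eq:duality} reads $I(a\star\nu)=I(\nu)-\ip a\nu$. Along a mixture segment of pairs with direction $\nu$, the derivative of $\Psi(y)+\ip c{y_2^{\star3}}$ is therefore $3\ip{\mathsf f(y;c)}\nu$. The derivative of $\Phi(x)$ is $3\ip{\mathsf g(x)}\nu$. Let $x'\preceq x$ and $y'\preceq y$, with helper laws $d=y_2^{\star3}$ and $d'=(y_2')^{\star3}$. Integration and monotonicity give, for every law $c$,
\begin{gather}
 3\ip{\mathsf g(x)}{x'-x}\leq\Phi(x')-\Phi(x)\leq3\ip{\mathsf g(x')}{x'-x},\label{eq:Phi}\\
 3\ip{\mathsf f(y;c)}{y'-y}\leq\Psi(y')-\Psi(y)+\ip c{d'-d}\leq3\ip{\mathsf f(y';c)}{y'-y}.\label{eq:Psi}
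\end{gather}

\subsection{Summation in time}

\begin{lemma}[Converse for the coupled recursion]\label{lem:mnconverse}
Fix $p$ and $W$. Suppose the average transmitted-bit error of~\eqref{eq:coupled} after $T$ iterations tends to zero along a sequence $(L,w,T)$ with $w/L\to0$. Then $R\leq C_W$.
\end{lemma}
\begin{proof}
The lower bounds in~\eqref{eq:Phi} and~\eqref{eq:Psi}, the latter with $c=e_W(d_i^{t-1})$, give
\begin{gather*}
 3\sum_{i=1}^L\ip{y_i^t}{o_i^{t+1}-o_i^t}\leq\sum_{j=1}^{L+w-1}[\Phi(x_j^{t+1})-\Phi(x_j^t)],\\
 3\ip{o_i^t}{y_i^t-y_i^{t-1}}\leq\Psi(y_i^t)-\Psi(y_i^{t-1})+\ip{e_W(d_i^{t-1})}{d_i^t-d_i^{t-1}}\qquad(1\leq i\leq L).
\end{gather*}
Add all these inequalities for $1\leq t\leq T$. The left sides telescope to $3\sum_i\ip{o_i^{T+1}}{y_i^T}$. Theorem~\ref{thm:variational} gives $S_W^-(d_i^0,\dots,d_i^T)\leq C_W$, and $0\leq\Phi\leq1$. Hence
\begin{equation}\label{eq:time}
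 \frac1L\sum_{i=1}^L\bigl[3\ip{\mathsf f_W(y_i^T)}{y_i^T}-\Psi(y_i^T)\bigr]\leq1+\frac{w-1}L+C_W .
\end{equation}
The summand is a bounded continuous function of $y_i^T$, equal to $1+R$ at $\perfect$.

The bit error of a law is at least $(1-M_1)/4$. By~\eqref{eq:M1}, the transmitted-bit error in section $i$ is thus at least $(1-\rho^2)^2(1-M_1(y_{i,2}^T))^3/4$. Moreover $M_1(\mathsf g_1(x))\geq M_1(\mathsf g_2(x))^2$ for all $x$, so Jensen's inequality gives $M_1(y_{i,1}^T)\geq M_1(y_{i,2}^T)^2$. Vanishing average error therefore forces $y_i^T\to\perfect$ in probability for a uniform section $i$. In the limit, \eqref{eq:time} becomes $1+R\leq1+C_W$.
\end{proof}

\subsection{Summation in space}

Run~\eqref{eq:coupled} with $L=\infty$. The iterates improve with $t$ and degrade as the position increases. They are also degraded versions of the iterates for every finite $L$. Their limit $(o_i,x_i,y_i)_{i\in\mathbb Z}$ satisfies~\eqref{eq:coupled} without the time index; we call it the \emph{one-sided profile}. Its helper laws $d_i=y_{i,2}^{\star3}$ are perfect for $i\leq1-w$. As $i\to\infty$, both $o_i$ and $x_i$ converge to a pair $x_*$, and
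\[
 y_i\to y_*=\mathsf g(x_*),\qquad d_i\to d_*=y_{*,2}^{\star3},\qquad x_*=\mathsf f_W(y_*).
\]
If $x_*=\perfect$, the whole profile is perfect, and DE succeeds for every $L$.

We evaluate $x_*$ with the potential of~\cite{KM}, which belongs to the unrestricted detector. In our notation it is
\[
 U(x)=C-R+5\Phi(x)-\Psi(y)-\chi(d),\qquad y=\mathsf g(x),\quad d=y_2^{\star3}.
\]
Put $\Sigma_W=\sum_i\ip{e_W(d_{i-1})}{d_{i-1}-d_i}$. This is the limit of $S_W^+(d_n,d_{n-1},\dots,d_{1-w})$ as $n\to\infty$.

\begin{lemma}[Spatial balance]\label{lem:balance}
The one-sided profile satisfies $U(x_*)\leq\Sigma_\infty-\Sigma_W+6/w$. Also $M_1(d_{i-1}-d_i)\leq3/w$ for all $i$.
\end{lemma}
\begin{proof}
All series below have nonnegative terms. Each moment of each component of $x_{j-1}-x_j=(o_{j-w}-o_j)/w$ lies in $[0,1/w]$. Telescoping then gives $\sum_j\ip{\mathsf g(x_{j-1})-\mathsf g(x_j)}{x_{j-1}-x_j}\leq2/w$. By the upper bound in~\eqref{eq:Phi},
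\[
 1-\Phi(x_*)\leq3\sum_j\ip{\mathsf g(x_j)}{x_{j-1}-x_j}+\frac6w=3\sum_i\ip{y_i}{o_{i-1}-o_i}+\frac6w .
\]
Next use the upper bound in~\eqref{eq:Psi} with $c=e_W(d_{i-1})$. Since $o_i\preceq\mathsf f_W(y_i)$ at every position, including the shortened ones,
\[
 5-R-\Psi(y_*)+\Sigma_W\leq3\sum_i\ip{o_{i-1}}{y_{i-1}-y_i}.
\]
The sum of the two right sides telescopes to $6-3\ip{x_*}{y_*}+6/w=6-6\Phi(x_*)+6/w$. Hence $5\Phi(x_*)-\Psi(y_*)-R+\Sigma_W\leq6/w$. Adding $C-\chi(d_*)\leq\Sigma_\infty$, which follows from~\eqref{eq:chi}, proves the first assertion.

Finally, $y_{i-1}-y_i=[\mathsf g(x_{i-1})-\mathsf g(x_{i+w-1})]/w$. Thus $d_{i-1}-d_i$ is a sum of three terms, each equal to $1/w$ times a difference of probability laws.
\end{proof}

The next lemma explains why MN codes lose $\tau_W$ and not $4\tau_W$. A check node multiplies the values of $\kappa$ at its inputs. The detector keeps one of these values away from one, and combining weak messages at a variable node barely increases them.

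\begin{lemma}[Weak MN helpers are soft]\label{lem:soft}
Fix $\ell$, $\eta>0$, and a compact set $\mathcal P\subset(0,1/2)$. There is $\theta_0>0$ such that, for all $p\in\mathcal P$, $W\geq1$, and $w\geq2$, the helper laws of the one-sided profile are $(\eta,\theta_0)$-soft.
\end{lemma}
\begin{proof}
We first show that a weak helper is preceded by a long stretch of weak messages. Put $s_j=M_1(x_{j,1})M_1(x_{j,2})$. This sequence is nonincreasing, equals one for $j\leq0$, and decreases by at most $2/w$ in each step. For $\alpha=1,2$ we have $s_j^3\leq M_1(\mathsf g_\alpha(x_j))\leq s_j$. Therefore
\[
 s_i\geq M_1(y_{i,\alpha})\geq\frac1w\sum_{k=0}^{w-1}\Bigl(s_i-\frac{2k}w\Bigr)_+^3\geq\int_0^1(s_i-2t)_+^3\dd t=\frac{s_i^4}8 .
\]
By~\eqref{eq:M1}, $M_1(o_{i,\alpha})$ and $M_1(d_i)$ are also at least $s_i^4/8$. Let $q=\lfloor w/2\rfloor$. At least half of the terms averaged in $x_j$ have index at most $j-q$. Hence $M_1(x_{j,\alpha})\geq s_{j-q}^4/16$, and $s_{j-q}\leq2s_j^{1/8}$.

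Fix an integer $n\geq1$ and $0<\zeta<1$. Iterate the last inequality $2n$ times, noting that $2q\geq w-1$. This gives $\theta_0=\theta_0(n,\zeta)>0$ such that $M_1(d_i)\leq\theta_0$ implies
\[
 s_j\leq\zeta\quad\text{for all }j\geq i_0:=i-n(w-1).
\]
Fix such an $i$. Then $i_0\geq1$, so $o_j=\mathsf f_W(y_j)$ and $M_1(y_{j,\alpha})\leq\zeta$ for all $j\geq i_0$.

For these $j$, put $c=e_W(d_j)$ and $\vartheta=M_1(y_{j,2})$. By~\eqref{eq:M1} and Lemma~\ref{lem:lower}, $\rho^2\vartheta\leq M_1(c)\leq6\xi\vartheta$. Also $M_2(c)\leq\bar\rho^2M_1(c)$. Thus~\eqref{eq:kappa} gives
\[
 \kappa(o_{j,1})\leq\kappa(y_{j,1})+4\ell\zeta,\qquad
 \kappa(o_{j,2})\leq1-\tfrac13\rho^2(1-\bar\rho^2)+K\zeta .
\]
These bounds are trivial when the law on the left is $\Delta_0$. For small $\zeta$, the second bound is at most a constant $\kappa_0<1$ that depends only on $\mathcal P$.

The value of $\kappa$ at a mixture is at most its largest value at the components, and $\kappa(a\cc b)=\kappa(a)\kappa(b)$. In particular, $\kappa(\mathsf g_\alpha(a,b))\leq\kappa(a)\kappa(b)$. Let $\kappa^{(r)}$ be the supremum of $\kappa(y_{j,\alpha})$ over both $\alpha$ and all $j\geq i_0+r(w-1)$. The pair $y_j$ depends only on the $o_{j'}$ with $j'\geq j-(w-1)$, so
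\[
 \kappa^{(0)}\leq1,\qquad\kappa^{(r+1)}\leq\kappa_0(\kappa^{(r)}+4\ell\zeta).
\]
One more use of~\eqref{eq:kappa} yields
\[
 \kappa(d_i)\leq\kappa^{(n)}+12\zeta\leq\kappa_0^n+\frac{4\ell\zeta}{1-\kappa_0}+12\zeta .
\]
This is at most $\eta$ if $n$ is large and $\zeta$ is small.
\end{proof}

\subsection{Nontrivial fixed points}

The trivial fixed point $(\Delta_0,\Delta_0)$ has potential $C-R$. To obtain the sharp constant, we need the other nonperfect fixed points to have at least this potential. The gap in~\cite[Theorem~3.4]{KM} is at most $(C-R)/2$. We show that the potential at nontrivial fixed points stays bounded away from zero as $C\downarrow R$.

\begin{lemma}[A gap that persists at capacity]\label{lem:gap}
Fix $\ell\geq4$ and a compact set $\mathcal P\subset(0,1/2)$. There is $\delta_*>0$ with the following property. If $p\in\mathcal P$, $C(p)\geq R$, and $x$ is a fixed point of $\mathsf f_W\circ\mathsf g$ other than $\perfect$ and $(\Delta_0,\Delta_0)$, then $U(x)\geq\delta_*-K\rho^{2W}$.
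\end{lemma}
\begin{proof}
Write $x=(a,b)$, $y=\mathsf g(x)$, $d=y_2^{\star3}$, $c=e_W(d)$, and $\theta=M_1(d)$. As in~\cite{KM}, we regard $x$ as a fixed point for the memoryless channel $c$, so that (R2) applies.

First we separate $\theta$ from $0$ and $1$. Put $s=M_1(a)M_1(b)$. If $s=0$, then $y=(\Delta_0,\Delta_0)$ and $x$ is trivial. Otherwise $s\leq M_1(a)\leq(\ell-1)M_1(y_1)\leq(\ell-1)s^2$ gives $\theta\geq s^3\geq(\ell-1)^{-3}$. By (R2) and Jensen's inequality, $M_1(y_2)\leq\min\{M_1(a),M_1(b)\}\leq1-25^{-2}$. Then~\eqref{eq:M1} gives $1-\theta\geq25^{-6}$.

Next, \eqref{eq:bms} and $C\geq R$ imply
\begin{equation}\label{eq:twocases}
 U(x)\geq\min\bigl\{C-\chi(d)-\ip c{\Delta_\infty-d},\ \ip cd-\chi(d)\bigr\}.
\end{equation}
We bound both terms through strict monotonicity of the detector. Let $d''\preceq d'$ have one-sided limits $u'',u'$ in~\eqref{eq:detector}. Then $u''\preceq u'$ and $\beta(u')\geq(1-\rho^2)^2$. By~\eqref{eq:gain}, $M_1(u''-u')\geq\rho^2\beta(u')M_1(d''-d')$. A second use of~\eqref{eq:gain} gives
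\[
 M_1(e_\infty(d'')-e_\infty(d'))\geq\omega M_1(d''-d'),\qquad\omega=\rho^2(1-\rho^2)^4 .
\]
Put $d^+=(d+\Delta_\infty)/2$ and $d^-=(d+\Delta_0)/2$. Apply~\eqref{eq:chi} to the chains $(d,d^+,\Delta_\infty)$ and $(\Delta_0,d^-,d)$, and then use~\eqref{eq:compare}:
\begin{align*}
 C-\chi(d)-\ip{e_\infty(d)}{\Delta_\infty-d}&\geq\ip{e_\infty(d^+)-e_\infty(d)}{\Delta_\infty-d^+}\geq\tfrac14\gamma_1\omega(1-\theta)^2,\\
 \ip{e_\infty(d)}d-\chi(d)&\geq\ip{e_\infty(d)-e_\infty(d^-)}{d^--\Delta_0}\geq\tfrac14\gamma_1\omega\theta^2 .
\end{align*}
Replacing $e_\infty(d)$ by $c$ does not decrease the first left side. It decreases the second by at most $K\rho^{2W}$, by~\eqref{eq:compare} and~\eqref{eq:global}. The lemma now follows from~\eqref{eq:twocases} and the bounds on $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mn}]
Let $\mathcal P\subset(0,1/2)$ be a compact neighborhood of $p_*$. For large $W$, define $p_W^\pm\in\mathcal P$ by $C(p_W^\pm)=R+(1\pm\epsilon)\tau_W(p_*)$. Since $C'(p_*)\ne0$, the distance $|p_W^\pm-p_*|$ is exponentially small in $W$. By~\eqref{eq:tailasym},
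\begin{equation}\label{eq:same}
 \tau_W(p_W^\pm)/\tau_W(p_*)\to1 .
\end{equation}

For (b), Theorem~\ref{thm:window} and~\eqref{eq:same} give $C_W(p_W^-)<R$ for large $W$. By Theorem~\ref{thm:variational}, $C_W(p)$ is nonincreasing in $p$. Hence $C_W(p)<R$ for all $p\geq p_W^-$. Lemma~\ref{lem:mnconverse} then excludes every subsequence with vanishing error. The last assertion of the theorem follows in the same way from $C-C_W\geq\tau_W/5$.

For the DE assertion in (a), monotonicity in $p$ lets us take $p=p_W^+$. Suppose that $w\geq2$ and that the one-sided profile has $x_*\ne\perfect$. For large $W$ we have $\delta_*-K\rho^{2W}\geq C-R$. By Lemma~\ref{lem:gap}, whether or not $x_*$ is trivial,
\[
 U(x_*)\geq C-R=(1+\epsilon)\tau_W(p_*).
\]
Choose $\eta$ with $(1-\eta)^{-3}<1+\epsilon/2$, and take $\theta_0$ from Lemma~\ref{lem:soft}. Neither depends on $W$ or $w$. The chains $(d_n,\dots,d_{1-w})$ are $(\eta,\theta_0)$-soft and have mesh at most $3/w$. For large $W$, Lemmas~\ref{lem:softloss} and~\ref{lem:balance} and~\eqref{eq:same} give
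\[
 U(x_*)\leq(1+\epsilon/2)\tau_W(p_*)+K/w .
\]
The two bounds are incompatible once $w>2K/(\epsilon\tau_W(p_*))$. For these widths $x_*=\perfect$, and DE converges to perfect information for every $L$.

Finite codes are now selected as in~\cite[Sec.~6]{KM}, omitting the step that enlarges the window. Take auxiliary erasure channels with capacities $\alpha_j\downarrow R$. Choose $w_j$ large enough for the Markov channel and for the $j$th erasure channel~\cite[Corollary~7.4]{KB}, and choose $L_j$ with $w_j/L_j\to0$. By (R3) and its memoryless analogue, there are iteration counts, section sizes, and realizations for which the bit errors of both variable types tend to zero on both channels. If $\varepsilon_j$ and $\varepsilon_j'$ are the punctured and transmitted errors on the erasure channel, the rate bounds of~\cite[Sec.~6]{KM} place the actual rate between $R-(w_j-1)/L_j-Rh_2(\varepsilon_j)$ and $\alpha_j+h_2(\varepsilon_j')$. It therefore tends to $R$. With an information set among the transmitted coordinates, the information-bit error is at most the transmitted-bit error divided by the rate, so it tends to zero.
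\end{proof}

\section{Conclusion and extensions}

The growing window in the capacity criterion of~\cite{KM} cannot be replaced, in DE, by a radius independent of the channel. Under random interleaving, radius $W$ costs $(1+o(1))\tau_W$ in rate for the best outer code. The fixed-degree MN ensemble pays asymptotically no more, because its weak helpers are soft. Multistage schemes whose helpers are all of erasure type follow the chains in~\eqref{eq:exit}, and these chains lose asymptotically four times as much area.

At a given finite radius, Theorem~\ref{thm:variational} determines $C_W$ only as a supremum. We do not know whether chains of BSCs are optimal there, or how close the MN threshold is to $C_W$ for small $W$. The radius $W_0$ in Theorem~\ref{thm:mn} depends on the small constant of Lemma~\ref{lem:gap}, and we make no claim that it is of practical size.

The proof of Theorem~\ref{thm:variational} uses only that the detector map is monotone, is weakly continuous, and fixes $\Delta_0$. The screening estimates use the two-state recursion~\eqref{eq:detector}. For Gilbert--Elliott noise the outputs are informative without helpers, so both the decay rate and the best helper shape would need a new calculation.

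\end{document}
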